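\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pre}{\mathrm{Pre}}

\begin{document}

\title[Mode-Target Games with a Predecessor Oracle]{Mode-Target Games: \\ Nearly tight bounds for deterministic synthesis with a predecessor oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Balkan, Vardi and Tabuada solve Mode-Target (MT) games with $O(\sum_i t_in^2)$ computations of the controllable predecessor, where $n$ is the number of states and $t_i$ is the number of targets of mode $i$. We show that $O(n^2+\sum_i t_in_i^2)$ computations suffice, where $n_i$ is the number of states in mode $i$. We then prove that this is optimal up to a factor $O(\log\log n)$, whenever each $t_i$ is polynomial in $n_i$ and each $n_i$ is at least $20\log\log n$. The lower bound holds for all deterministic algorithms that access a finite system with control inputs and disturbances only through its predecessor operator. In the same model, GR(1) games with $t$ assumptions and $m$ guarantees, both polynomial in $n$, require $\Omega(mtn^2/\log\log n)$ computations, so the standard GR(1) algorithm is nearly optimal. We also raise Parys's lower bound for the deterministic black-box evaluation of a $\mu\nu$ fixed point from $\Omega(n^2/\log n)$ to $\Omega(n^2/\log\log n)$.
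\end{abstract}

\maketitle

\section{Introduction}
Abstraction-based controller design replaces a control system by a finite one and solves a game on the result \cite{Tabuada}. The finite system is large, so it is handled symbolically. The solver repeatedly asks for $\Pre(X)$, the set of states at which some input forces the next state into $X$ whatever the disturbance does. The number of these computations is the customary measure of cost. On $n$ states, Generalized Reactivity (1), or GR(1), games with $t$ assumptions and $m$ guarantees can be solved with $O(mtn^2)$ of them \cite{GR1}.

Balkan, Vardi and Tabuada \cite{MT} observed that many control specifications have a more special form. There are mutually exclusive modes, and a system that remains in a mode must settle in one of the targets of that mode. They solved the resulting Mode-Target (MT) games with $O(\sum_i t_in^2)$ $\Pre$ computations, where $t_i$ counts the targets of mode $i$. When each of $m$ modes has $t$ targets, this is again $O(mtn^2)$. Their analysis therefore leaves open how much the exclusivity of the modes is worth, and whether MT games are in this case any easier than GR(1) games.

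The closest earlier lower bound is due to Parys \cite{Parys}. He showed that $\Omega(n^2/\log n)$ evaluations of an unknown monotone map $f$ on subsets of an $n$-element set are needed to compute $\mu Y\nu Xf(X,Y)$. This is still the bound quoted by Arnold, Niwi\'nski and Parys \cite{ANP}, and by Jha and Chalasani \cite{JC}, who recently showed that $O(n^2\log(nk+2))$ evaluations suffice for $k$ nested fixed points. It does not address the dependence on modes, targets, assumptions or guarantees. Chatterjee, Dvo\v{r}\'ak, Henzinger and Loitzenbauer proved linear lower bounds for symbolic graph algorithms \cite{CDHL18}, and conditional lower bounds on the time needed for explicitly given generalized B\"uchi games \cite{CDHL16}.

This paper makes three contributions.
\begin{itemize}
\item We solve MT games with at most $2n(n+1)+\sum_i t_in_i^2$ $\Pre$ computations, where $n_i$ is the size of mode $i$. For $m$ modes of equal size with $t$ targets each, this replaces $O(mtn^2)$ by $O((1+t/m)n^2)$.
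\item Our main result is that every deterministic algorithm needs
\[\Omega\Big(\big(n^2+\textstyle\sum_i t_in_i^2\big)/\log\log n\Big)\]
$\Pre$ computations. This holds for every choice of the numbers $n_i$ and $t_i$ with $n_i\ge20\log\log n$ and $t_i\le n_i^d$, for fixed $d$. The case of one mode and one target improves Parys's bound to $\Omega(n^2/\log\log n)$.
\item For $m,t\le n^d$, deterministic algorithms for GR(1) games need $\Omega(mtn^2/\log\log n)$ $\Pre$ computations. Hence the saving obtained for MT games is not available for GR(1) games in general.
\end{itemize}

The lower bounds are unconditional and place no limit on memory or on other operations. They concern systems in which one step consists of an input followed by a disturbance, with $n$ counting the states of the system. This is the form of the abstractions used in the experiments of \cite{MT}. The lower bounds do not extend to the special case of a turn-based graph on $n$ vertices, because there $O(n)$ $\Pre$ computations reveal the whole graph \cite{CDHL18,JC}. The upper bound covers both cases.

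Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:upper} gives the algorithm. Section~\ref{sec:one} treats games with one mode and contains the main construction, from which Section~\ref{sec:many} derives the general lower bounds. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
Logarithms are to base $2$. We write $\Diamond$ and $\square$ for ``eventually'' and ``always'', and $\mu$ and $\nu$ for least and greatest fixed points. An atomic proposition is identified with the set of states where it holds.

\subsection{Games}
A \emph{game structure} consists of a set $V$ of $n$ states and, for each state, a nonempty family of nonempty subsets of $V$, called the \emph{moves} at that state. A move is the set of possible successors under one control input. In each step player 0 chooses a move $A$ at the current state and player 1 chooses the next state in $A$. We define
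\[\Pre(X)=\{v\in V \mid A\subseteq X\text{ for some move $A$ at $v$}\}.\]
Thus player 1 can force the next state out of $X$ exactly at the states $v\notin\Pre(X)$. Every monotone map $F:2^V\to2^V$ with $F(\varnothing)=\varnothing$ and $F(V)=V$ is the operator $\Pre$ of a game structure: take as moves at $v$ the sets $A$ with $v\in F(A)$. Turn-based graphs are the structures in which each state has either a single move or only singleton moves.

Given a winning condition, the \emph{winning set} $W$ consists of the states from which player 0 has a strategy under which every play satisfies the condition. A \emph{GR(1) game} has a condition of the form
\[\bigwedge_{j=1}^t\square\Diamond a_j\implies\bigwedge_{i=1}^m\square\Diamond g_i,\]
with \emph{assumptions} $a_j\subseteq V$ and \emph{guarantees} $g_i\subseteq V$.

\begin{definition}[Mode-Target Games \cite{MT}]
An \emph{MT game} has pairwise disjoint \emph{modes} $M_1,\dots,M_m\subseteq V$, \emph{targets} $T_{i,j}\subseteq V$, and the winning condition
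\[\bigwedge_{i=1}^m\Big(\Diamond\square M_i\implies\bigvee_{j=1}^{t_i}\Diamond\square T_{i,j}\Big).\]
\end{definition}

We write $n_i=|M_i|$ and assume $t_i\ge1$. Targets may be empty and may coincide. Replacing $T_{i,j}$ by $T_{i,j}\cap M_i$ does not change the condition, so we assume $T_{i,j}\subseteq M_i$. We also assume that the modes partition $V$, since any remaining states can be made into one more mode that is its own target. A play is then winning exactly if it changes mode infinitely often or eventually stays in one target.

\subsection{Symbolic Algorithms}
An algorithm is given $V$ and the winning condition. It learns about the moves only through \emph{queries}: it names any set $X\subseteq V$ and receives $\Pre(X)$. It must output $W$ for every game structure on $V$. Its cost is its worst-case number of queries. All algorithms in this paper are deterministic. The fixed-point algorithms of \cite{MT} and \cite{GR1} are of this kind.

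\section{Solving Mode-Target Games}\label{sec:upper}
\subsection{Blocks and Closed Sets}
Both the algorithm and the lower bounds use the following description of the winning set.

\begin{definition}
An \emph{$i$-block over} $Y\subseteq V$ is a nonempty set $D\subseteq M_i\setminus Y$ such that

\textbf{(B1)} $D\subseteq\Pre(Y)$, or

\textbf{(B2)} $D\subseteq T_{i,j}\cap\Pre(Y\cup D)$ for some $j$.

\noindent The set $Y$ is \emph{$i$-closed} if there is no $i$-block over it. An \emph{$i$-extension} of $Y$ is a set obtained from $Y$ by adding, zero or more times, an $i$-block over the current set.
\end{definition}

\begin{lemma}\label{lem:blocks}
The following hold in every MT game.
\begin{enumerate}
\item[(a)] If for every $i$ the set $Z$ is contained in an $i$-extension of $Z\setminus M_i$, then $Z\subseteq W$.
\item[(b)] Let $Y$ be $i$-closed. From $M_i\setminus Y$, player 1 can ensure that the play either reaches $V\setminus(M_i\cup Y)$, or stays in $M_i$ and is outside each $T_{i,j}$ infinitely often. In particular, $W\setminus M_i\subseteq Y$ implies $W\subseteq Y$.
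\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:blocks}.\end{proof}

The lemma is a reformulation of the fixed-point characterizations in \cite{MT,Kesten}. When there is only one mode we drop the index $i$. In that case the lemma says that $W$ is the unique closed extension of $\varnothing$.

\subsection{A Lazy Algorithm}
Algorithm~\ref{alg} stores upper approximations $U_{i,j,\ell}$ of the innermost fixed points and reuses them from one pass to the next. This idea is due to Browne et al.\ \cite{Browne} and is also used in \cite{MT}. We make two changes. The inner iterations for mode $i$ are confined to $M_i$, and a stored set is tested only if it would contribute a new state.

\begin{algorithm}
\caption{\textbf{Lazy-MT}}\label{alg}
\begin{algorithmic}[1]
\STATE $Z\gets V$; $U_{i,j,\ell}\gets T_{i,j}$ for all $i\le m$, $j\le t_i$, $\ell\le n_i$
\REPEAT
\FOR{$i=1,\dots,m$}
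\STATE $Y\gets Z\setminus M_i$
\FOR{$\ell=1,\dots,n_i$}
\STATE $Y\gets Y\cup(M_i\cap\Pre(Y))$\label{line:reach}
\FOR{$j=1,\dots,t_i$}
\WHILE{$U_{i,j,\ell}\not\subseteq Y$}
\STATE $P\gets\Pre(Y\cup U_{i,j,\ell})$\label{line:test}
\STATE \textbf{if} $U_{i,j,\ell}\subseteq P$ \textbf{then} $Y\gets Y\cup U_{i,j,\ell}$ \textbf{else} $U_{i,j,\ell}\gets U_{i,j,\ell}\cap P$
\ENDWHILE
\ENDFOR
\ENDFOR
\STATE $Z\gets Z\cap Y$\label{line:cut}
\ENDFOR
\UNTIL{$Z$ did not change during this pass}
\RETURN $Z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
\textbf{Lazy-MT} computes the winning set of an MT game with at most $2n(n+1)+\sum_it_in_i^2$ queries.
\end{theorem}
\begin{proof}
There are at most $n+1$ passes. In each pass, line~\ref{line:reach} makes $n$ queries, and at most $n$ queries in line~\ref{line:test} enlarge $Y$. Every other query removes a state from some $U_{i,j,\ell}$. This happens at most $\sum_it_in_i^2$ times in the whole run.

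In the last pass $Z$ is constant. In line~\ref{line:cut} it is contained in $Y$, which is an $i$-extension of $Z\setminus M_i$. Lemma~\ref{lem:blocks}(a) gives $Z\subseteq W$.

For the converse, put $Y_{i,0}=W\setminus M_i$. Let $X_{i,j,\ell}$ be the largest $X\subseteq T_{i,j}$ with $X\subseteq\Pre(Y_{i,\ell-1}\cup X)$, and let
\[Y_{i,\ell}=Y_{i,\ell-1}\cup\big(M_i\cap\Pre(Y_{i,\ell-1})\big)\cup\bigcup_jX_{i,j,\ell}.\]
This sequence gains states of $M_i$ until it is $i$-closed, and is constant afterwards. Hence $W\subseteq Y_{i,n_i}$ by Lemma~\ref{lem:blocks}(b).

We claim that the run preserves the inclusions $W\subseteq Z$ and $X_{i,j,\ell}\subseteq U_{i,j,\ell}$. The treatment of mode $i$ starts with $Y\supseteq Y_{i,0}$. If $Y\supseteq Y_{i,\ell-1}$ when iteration $\ell$ starts, then every set $P$ computed for $j$ in that iteration contains $X_{i,j,\ell}$, so the second inclusion is preserved. The iteration ends with all $U_{i,j,\ell}$ inside $Y$, hence with $Y\supseteq Y_{i,\ell}$. Thus $Y\supseteq W$ in line~\ref{line:cut}, which preserves the first inclusion.
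\end{proof}

The algorithm stores $O(\sum_it_in_i)$ sets and performs $O(n\sum_it_in_i)$ Boolean operations and comparisons on sets. The blocks found in its last pass define a memoryless controller, as in Appendix~\ref{app:blocks}. In the cleaning robot example of \cite{MT} with $k$ rooms, there are $2^k-1$ modes of equal size with at most $k$ targets each. There the worst-case bound drops from $O(k2^kn^2)$ queries to $O(n^2)$.

\section{A Lower Bound for One Mode}\label{sec:one}
\subsection{Motivation}
As in Parys's proof \cite{Parys}, the winning set will consist of many secret pieces that can only be found one after another. Each piece selects one state from each of several pairs. Moves that consist of a whole pair then make large queries uninformative, a device also found in Angluin's lower bound for learning monotone formulas \cite{Angluin}. We call such moves \emph{decoys}: they enlarge $\Pre$ but never help player 0 to win.

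Pieces with $\Theta(\log n)$ states cannot be guessed, but only $O(n/\log n)$ of them fit into $V$. Our pieces have $\Theta(\log\log n)$ states. A guess at such a piece succeeds with inverse polylogarithmic probability, and one query can guess in all locations at once. To prevent this, whenever a query guesses in $r=\Theta(\log n)$ locations, we turn the guess itself into a decoy. This commits us to keeping part of the guess out of the winning set, and polynomially many commitments of size $r$ can all be honored. To obtain the factor $t$, each piece also carries a secret address that places it in just one of the targets we construct.

\subsection{Boards}
Fix an integer $c\ge0$. For integers $1\le b\le N$ define
\begin{equation}\label{eq:par}
\begin{gathered}
r=\lceil2(c+3)\log N\rceil+4,\qquad s=\lceil2\log r\rceil,\\
K=\lfloor N/32\rfloor,\qquad Q=\big\lfloor Ns\,(b/8)^c/48\big\rfloor.
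\end{gathered}
\end{equation}

\begin{definition}[Board]
A \emph{cell} is a sequence of $2s$ disjoint pairs of states. A \emph{board} in $V$ consists of the following disjoint parts, which need not cover $V$:
\begin{itemize}
\item rows $0,1,\dots,c$, each a sequence of $N$ disjoint cells;
\item $N$ states called \emph{gates};
\item one state $e$.
\end{itemize}
In each of the rows $1,\dots,c$ the cells are colored with $b$ colors, with at most $2N/b$ cells of each color. A family of targets is \emph{admissible} if

\textbf{(T1)} for every choice of one cell from each row, some target contains all the chosen cells;

\textbf{(T2)} every target contains at most $N/8$ gates and, in each of the rows $1,\dots,c$, meets cells of at most one color.
\end{definition}

\begin{proposition}\label{prop:core}
Let $N$ be sufficiently large in terms of $c$. Consider MT games whose only mode is $V$ and whose targets are admissible for a board in $V$. There is an adversary that answers up to $KQ$ queries, one at a time, and then names a game structure such that:
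\begin{enumerate}
\item[(i)] all its answers are correct for this structure;
\item[(ii)] the winning set $W$ does not contain $e$;
\item[(iii)] every query $X\supseteq W$ received the answer $V$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:core}.\end{proof}

We call the named structure the \emph{losing completion}. Adding $W$ as a move at $e$ gives the \emph{winning completion}, in which player 0 wins from $e$. By (iii), the answers are correct for it as well. Hence $KQ$ queries do not suffice even to decide who wins from $e$.

\begin{theorem}\label{thm:one}
Fix an integer $d\ge1$. For all large $n$ and all $1\le t\le n^d$, a set of $n$ states has a board with $t$ admissible targets and $KQ=\Omega(tn^2/\log\log n)$. Consequently, every deterministic algorithm for the one-mode MT games with these targets needs $\Omega(tn^2/\log\log n)$ queries.
\end{theorem}
\begin{proof}
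Take $c=d+1$, $b=\lfloor t^{1/c}\rfloor$ and $N=\lfloor n/(16(c+1)\log\log n)\rfloor$. For large $n$ we have $b\le N$ and $\log\log n\le s\le3\log\log n$. The board needs $4s(c+1)N+N+1\le n$ states.

For each vector $(j_1,\dots,j_c)$ of colors, form a target from row $0$ and, for each $a\ge1$, the cells of color $j_a$ in row $a$. These $b^c\le t$ targets are admissible. Repeat one of them if necessary to obtain $t$ targets. Since $b^c\ge t/2^c$, we get $KQ=\Omega(N^2sb^c)=\Omega(tn^2/\log\log n)$.
\end{proof}

Here and below, the constant in $\Omega$ and the meaning of ``large'' depend only on $d$. The hard structures of Theorem~\ref{thm:one} need only polynomially many control inputs, as we note at the end of Appendix~\ref{app:core}.

\begin{corollary}\label{cor:munu}
Every deterministic algorithm that computes $\mu Y\nu Xf(X,Y)$ for all monotone $f:2^V\times2^V\to2^V$, given as a black box, needs $\Omega(n^2/\log\log n)$ evaluations of $f$.
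\end{corollary}
\begin{proof}
With one mode and one target $T$, the winning condition is the co-B\"uchi condition $\Diamond\square T$. Its winning set is $\mu Y\nu X\big((T\cap\Pre(X))\cup\Pre(Y)\big)$; see \cite{Kesten}. One evaluation of the inner expression takes two queries, so Theorem~\ref{thm:one} with $t=1$ applies.
\end{proof}

\section{Lower Bounds for Mode-Target and GR(1) Games}\label{sec:many}
We can now state the main result. It shows that both terms in Theorem~\ref{thm:upper} are needed, up to the factor $\log\log n$.

\begin{theorem}\label{thm:main}
Fix an integer $d\ge1$. Let $n=n_1+\dots+n_m$ be large, and suppose that $n_i\ge20\log\log n$ and $1\le t_i\le n_i^d$ for all $i$. There is an MT winning condition with modes of sizes $n_i$, and $t_i$ targets for mode $i$, for which every deterministic algorithm needs
\[\Omega\left(\frac{n^2+\sum_{i=1}^mt_in_i^2}{\log\log n}\right)\]
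queries.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The two terms come from two uses of Proposition~\ref{prop:core}. For the sum, we place a board in each mode. One query could address all these boards in parallel, so we lock each mode with the winning sets of the preceding ones. For the term $n^2$, we exchange the players. If all targets are empty, player 1 wins exactly by keeping the play in one mode from some time on. He thus faces a one-mode game whose targets are $M_1,\dots,M_m$.

Disjoint modes must divide the states among themselves. The guarantees of a GR(1) game, in contrast, can each impose a separate hard game on the same states.

\begin{theorem}\label{thm:gr1}
Fix an integer $d\ge1$. For all large $n$ and all $1\le m,t\le n^d$, there is a GR(1) condition on $n$ states, with $t$ assumptions and $m$ guarantees, for which every deterministic algorithm needs $\Omega(mtn^2/\log\log n)$ queries.
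\end{theorem}
\begin{proof}See Appendix~\ref{app:gr1}.\end{proof}

The embedding of \cite{MT} turns an MT game with $m$ modes of equal size, and $t$ targets per mode, into a GR(1) game with $t$ assumptions and $m$ guarantees. For $t\le n^d$, Theorems~\ref{thm:upper} and~\ref{thm:gr1} show that general GR(1) games with these parameters are harder than the MT games by a factor $\Omega(m\min\{m,t\}/\log\log n)$.

\section{Conclusions}\label{sec:concl}
Under the size assumptions of Theorem~\ref{thm:main}, the deterministic query complexity of MT games is $n^2+\sum_it_in_i^2$ up to a factor $O(\log\log n)$. For polynomial $m$ and $t$, that of GR(1) games is $mtn^2$ up to the same factor. This gives a worst-case justification for treating MT specifications separately. We do not know whether the factor $\log\log n$ can be removed. Our adversary builds its decoys from the queries it sees, so the proofs do not cover randomized algorithms. They also do not cover systems with a bounded number of control inputs.

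\appendix
\section{Proof of Lemma \ref{lem:blocks}}\label{app:blocks}
(a) Let $Y_i\supseteq Z$ be an $i$-extension of $Z\setminus M_i$, and put $Z'=\bigcup_i(Y_i\cap M_i)\supseteq Z$. Each $v\in Y_i\cap M_i$ belongs to one block $D$, which was added to some set $Y$. At $v$, player 0 chooses a move contained in $Y$ if $D$ satisfies \textbf{(B1)}, and a move contained in $Y\cup D$ otherwise. The next state lies in $Z\setminus M_i$, in an earlier block, or, only in the second case, in $D$. So the play remains in $Z'$. If it eventually stays in $M_i$, then it eventually stays in one block satisfying \textbf{(B2)}, and hence in a target.

(b) Every nonempty $D\subseteq T_{i,j}\setminus Y$ has a state outside $\Pre(Y\cup D)$. For each $j$ we can therefore list $T_{i,j}\setminus Y$ as $v_1,v_2,\dots$ so that
\[v_a\notin\Pre\big(Y\cup\{v_a,v_{a+1},\dots\}\big)\quad\text{for all }a.\]
Player 1 keeps a counter $j\in\{1,\dots,t_i\}$. At the state $v_a$ of the list for $j$, he chooses a successor outside $Y\cup\{v_a,v_{a+1},\dots\}$. A state of $M_i\setminus(Y\cup T_{i,j})$ is not in $\Pre(Y)$. There he chooses a successor outside $Y$ and advances $j$ cyclically.

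If the play leaves $M_i$, it does so into $V\setminus(M_i\cup Y)$. Otherwise the counter advances infinitely often, because the index $a$ cannot decrease forever. The play is then outside each target infinitely often.

Finally, the winning condition does not depend on finite prefixes, so a winning strategy keeps the play in $W$. If $W\setminus M_i\subseteq Y$, neither outcome above can occur against such a strategy. Hence $M_i\setminus Y$ contains no winning state. \qed

\section{Proof of Proposition \ref{prop:core}}\label{app:core}
For large $N$, the parameters in \eqref{eq:par} satisfy
\begin{equation}\label{eq:large}
rs\le2^s,\qquad Q\ge1,\qquad KQ\le N^{c+3}\le2^{r/2-2},\qquad 2Q<3^K.
\end{equation}

\subsection{The Adversary}
A \emph{key} of a cell is obtained by choosing $p\in\{1,\dots,s\}$ and one state from each of the pairs $p,\dots,p+s-1$ of the cell. A cell has $s2^s$ keys.

Number the pairs of row $0$ consecutively, cell after cell. The \emph{rank} of a state in row $0$ is the number of its pair. All other states have rank $\infty$. The rank of a nonempty subset of row $0$ is the largest rank of its states.

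There are two kinds of decoys. A \emph{global decoy} is a set that is made a move at every state. A \emph{ranked decoy} is a subset $B$ of row $0$ that is made a move at every state whose rank is greater than that of $B$. The adversary starts with the following moves.

\textbf{(D1)} Every set of more than $N/4$ gates is a global decoy.

\textbf{(D2)} The union of two pairs from cells of different colors in the same row $a\ge1$ is a global decoy.

\textbf{(D3)} Every pair of row $0$ is a ranked decoy.

Initially all cells and gates are \emph{fresh}, and $Y_0=\varnothing$. There are $2K$ phases. Each of the first $K$ phases receives the next $Q$ queries, or fewer if the queries have run out. The last $K$ phases receive none. On a query $X$, the adversary first adds at most one decoy, which we call \emph{sampled}.

\textbf{(S1)} Suppose that in some row $a\ge1$ the set $X$ meets fresh cells of at least $r$ colors. Then $r$ states of $X$, from fresh cells of distinct colors in that row, become a global decoy.

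\textbf{(S2)} Otherwise, suppose that $X$ meets at least $r$ fresh cells of row $0$. Among the sets of $r$ states of $X$ from distinct fresh cells of row $0$, one of least rank becomes a ranked decoy.

The adversary then answers with $\Pre(X)$ in the current structure. The query is \emph{masked} if at this moment it contains a global decoy. Its answer is then $V$. For an unmasked query, let $\kappa(X)$ be the least rank of a ranked decoy contained in $X$ at this moment, or $\infty$ if there is none. Its answer contains all states of rank greater than $\kappa(X)$. Repeated queries are counted separately.

At the end of phase $k$, the adversary chooses one fresh cell in each row, one key in each chosen cell, and a fresh gate $\gamma_k$. These cells and this gate cease to be fresh. With $D_k$ the union of the keys, it puts
\[Y_k=Y_{k-1}\cup D_k\cup\{\gamma_k\}\]
and makes $Y_{k-1}\cup D_k$ a move at every state of $D_k\cup\{\gamma_k\}$. The structure after phase $2K$ is the one it names. Since $2K\le N/16$, there are always at least $3N/4$ fresh gates and at least $N/2$ fresh cells in each row. It remains to specify $\gamma_k$ and $D_k$.

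\subsection{Choice of the Gate}
Call a query \emph{live} in phase $k$ if it was made in one of the phases $1,\dots,k$, is unmasked, and contains $Y_{k-1}$. An unmasked query contains at most $N/4$ gates by \textbf{(D1)}. By averaging, some fresh gate lies in at most a third of the live queries. The adversary takes such a gate as $\gamma_k$.

At most a third of the live queries therefore remain live in the next phase, and at most $Q$ new ones arrive. So there are never more than $3Q/2$ live queries. None arrive in the last $K$ phases, and $2Q<3^K$. Hence
\begin{equation}\label{eq:masked}
\text{every query that contains $Y_{2K}$ is masked.}
\end{equation}

\subsection{Choice of the Keys}
Form a random candidate $D$ for $D_k$ by choosing, independently in each row, a uniform fresh cell and a uniform key of it. A live query $X$ \emph{excludes} $D$ if $D\subseteq X$ and the key in row $0$ has a state of rank at most $\kappa(X)$. We bound the probability of this event row by row. Recall that a cell that is fresh now was also fresh when $X$ was asked.

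Consider a row $a\ge1$. By \textbf{(D2)}, the pairs of this row that are contained in $X$ lie in cells of a single color. In a cell of any other color, $X$ contains at most one key for each $p$, that is, at most a fraction $2^{-s}$ of the keys. By \textbf{(S1)}, $X$ meets fresh cells of fewer than $r$ colors. So the key of row $a$ is contained in $X$ with probability at most
\[\frac{(2N/b)(1+r2^{-s})}{N/2}\le\frac8b.\]

In row $0$, we count the keys of fresh cells that are contained in $X$ and whose first pair has rank $\rho\le\kappa(X)$. By \textbf{(S2)}, the states of $X$ in row $0$ of rank at most $\kappa(X)$ meet at most $r$ fresh cells. So there are at most $rs$ possible values of $\rho$. By \textbf{(D3)}, $X$ contains at most one state of each pair of rank less than $\kappa(X)$. Put $\delta=\kappa(X)-\rho$. A given $\rho$ then accounts for at most $2^{s-\delta}$ keys if $\delta<s$, and for at most one key otherwise. The total is at most $2^{s+1}+rs\le3\cdot2^s$. There are at least $(N/2)s2^s$ keys in fresh cells, so the probability for row $0$ is at most $6/(Ns)$.

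By independence, $X$ excludes $D$ with probability at most
\[\frac6{Ns}\Big(\frac8b\Big)^c\le\frac1{8Q}.\]
The probability that some live query excludes $D$ is thus at most $3/16$.

To protect the sampled decoys we use a potential in the manner of Erd\H{o}s and Selfridge \cite{ES}. A sampled decoy $B$ meets $r$ cells of one row. Let $u(B)$ be the number of these that are no longer fresh, and let $\Phi=\sum_B2^{u(B)}$, summed over the decoys sampled so far. Adopting $D$ doubles a given term with probability at most $2r/N$ and otherwise leaves it unchanged. By Markov's inequality, $\Phi$ increases by more than $(4r/N)\Phi$ with probability at most $1/2$.

Since $3/16+1/2<1$, there is a candidate that no live query excludes and that multiplies $\Phi$ by at most $1+4r/N$. The adversary takes it as $D_k$. Each query adds at most $1$ to $\Phi$. By \eqref{eq:large}, the final value satisfies
\[\Phi\le KQ\,(1+4r/N)^{2K}\le KQ\exp(r/4)\le2^{r/2-2}\,2^{r/2}=2^{r-2}.\]
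Therefore
\begin{equation}\label{eq:two}
\text{every sampled decoy has at least two states outside $Y_{2K}$.}
\end{equation}

\subsection{Correctness of the Answers}
We show that no move added after a query $X$ was answered changes $\Pre(X)$. This is clear if $X$ is masked, so let $X$ be unmasked. There are three kinds of later moves.
\begin{itemize}
\item A decoy from \textbf{(S1)} is not contained in $X$. Its cells were fresh when $X$ was asked, so otherwise \textbf{(S1)} would have masked $X$.
\item If a decoy $B$ from \textbf{(S2)} is contained in $X$, then $B$ was one of the sets compared when \textbf{(S2)} was applied to $X$. Its rank is therefore at least $\kappa(X)$. All states at which $B$ is a move were already in the answer.
\item If the move $Y_{k-1}\cup D_k$ is contained in $X$, then $X$ is live in phase $k$ and does not exclude $D_k$. So all states of the key in row $0$ have rank greater than $\kappa(X)$. In particular $\kappa(X)$ is finite, and all of $D_k\cup\{\gamma_k\}$ was already in the answer.
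\end{itemize}
This proves (i).

\subsection{The Winning Set}
Put $Y=Y_{2K}$. By \textbf{(T1)}, $D_k$ is a block over $Y_{k-1}$ satisfying \textbf{(B2)}. Also $\{\gamma_k\}$ is a block over $Y_{k-1}\cup D_k$ satisfying \textbf{(B1)}. So $Y$ is an extension of $\varnothing$. We show that it is closed.

The set $Y$ contains no complete pair. Together with \eqref{eq:two}, this shows that no ranked decoy is contained in $Y$. Moreover, no global decoy is contained in $Y\cup T$ for a target $T$. For \textbf{(D1)}, the reason is that $Y\cup T$ has at most $N/16+N/8$ gates. A decoy from \textbf{(D2)} or \textbf{(S1)} has two states outside $Y$ in cells of different colors in one row, and by \textbf{(T2)} one of them is outside $T$.

Suppose that $D$ is a block over $Y$, and let $v$ be a state of least rank in $D$. Since $v\notin Y$, all moves at $v$ are decoys. None is contained in $Y$, so \textbf{(B1)} fails. Hence $D$ lies in a target $T$, and some move $B$ at $v$ satisfies $B\subseteq Y\cup D\subseteq Y\cup T$. This $B$ must be a ranked decoy. It has a state outside $Y$, which belongs to $D$ and has smaller rank than $v$. This is a contradiction.

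Lemma~\ref{lem:blocks} now gives $W=Y$. Property (ii) holds because $e\notin Y$, and (iii) is \eqref{eq:masked}. \qed

\medskip
Most decoys can be discarded afterwards. Keep the set of all gates, one global decoy inside each masked query, and one ranked decoy of rank $\kappa(X)$ inside each unmasked query $X$ with $\kappa(X)<\infty$. The answers and the winning set are unchanged, and each state has at most $KQ+2$ moves in either completion.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We give one winning condition for each of the two terms. The larger term is at least half of their sum, so this suffices.

\subsection{The Term $\sum_it_in_i^2$}
Since $n$ is large and $n_i\ge20\log\log n$, Theorem~\ref{thm:one} applies to each $M_i$. It provides $t_i$ targets, a state $e_i$, and an adversary that answers $q_i=\Omega(t_in_i^2/\log\log n)$ queries. Let $F_i:2^{M_i}\to2^{M_i}$ and $W_i$ be the predecessor operator and the winning set of the losing completion that this adversary eventually names. For $X\subseteq V$ define
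\[\sigma_i(X)=\begin{cases}
+1&\text{if }F_i(X\cap M_i)=M_i,\\
0&\text{if }F_i(X\cap M_i)\ne M_i\text{ and }W_i\subseteq X,\\
-1&\text{otherwise.}
\end{cases}\]
Let $\tau_i(X)$ be the first nonzero value among $\sigma_1(X),\dots,\sigma_{i-1}(X)$, or $0$ if there is none. Each $\sigma_i$ is monotone in $X$, and hence so is each $\tau_i$. Define
\[\Pre(X)\cap M_i=\begin{cases}
M_i&\text{if }\tau_i(X)=+1,\\
F_i(X\cap M_i)&\text{if }\tau_i(X)=0,\\
\varnothing&\text{if }\tau_i(X)=-1.
\end{cases}\]
This map is monotone and fixes $\varnothing$ and $V$, so it comes from a game structure.

We answer $\sum_iq_i$ queries in $m$ stages. Stage $i$ handles $q_i$ queries and ends with the naming of $F_i$. If the algorithm stops early, the remaining $F_i$ are named at that point. Consider a query $X$ in stage $i$. If $\tau_i(X)\ne0$, the answer is determined by $F_1,\dots,F_{i-1}$. Otherwise we pass $X\cap M_i$ to adversary $i$. By Proposition~\ref{prop:core}(iii), $\sigma_i(X)$ will be $+1$ if its reply is $M_i$, and $-1$ if not. This determines the answer on all later modes. In either case, some $\sigma_k(X)$ is nonzero.

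We claim that the winning set $W$ equals $W'=\bigcup_iW_i$. Each $W_k$ is closed in its own game, so $F_k(W_k)\subseteq W_k\ne M_k$. Therefore
\[\Pre(Y)\cap M_i=F_i(Y\cap M_i)\quad\text{whenever $Y\cap M_k=W_k$ for all $k<i$}.\]
It follows that $W'$ is an $i$-extension of $W'\setminus M_i$ for each $i$, so $W'\subseteq W$ by Lemma~\ref{lem:blocks}(a). It also follows that $W'\cup\bigcup_{k>i}M_k$ is $i$-closed. Lemma~\ref{lem:blocks}(b) then gives $W\cap M_i\subseteq W_i$ by induction on $i$. This proves the claim, and in particular $e_m\notin W$.

Now add $W'$ as a move at $e_m$, which makes $e_m$ winning. For a query $X\supseteq W'$, all $\sigma_k(X)$ are nonnegative and one is nonzero, so the answer contained $M_m$. Hence the new move changes no answer, and $\sum_iq_i$ queries do not determine the winning set.

\subsection{The Term $n^2$}
If some $n_i$ exceeds $n/16$, the preceding bound is already $\Omega(n^2/\log\log n)$. So assume $n_i\le n/16$ for all $i$. Let all targets be empty.

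Given a game structure on $V$ with predecessor operator $F$, let $L$ be the winning set of the \emph{auxiliary game} on it. This game has the single mode $V$ and the targets $M_1,\dots,M_m$. The map
\[\Pre(X)=V\setminus F(V\setminus X)\]
is monotone and fixes $\varnothing$ and $V$. We claim that our MT game with this operator has the winning set $Z=V\setminus L$.

From $L$, player 1 can imitate a winning strategy of the auxiliary game. If that strategy prescribes the move $A$ at $v$, then $v\notin\Pre(V\setminus A)$, so he can force the next state into $A$. The play eventually stays in one mode, and player 0 loses.

Conversely, let $Y\supseteq Z\setminus M_i$, and suppose that $D=Z\setminus Y$ is nonempty. We have $D\subseteq M_i\setminus L$, and $L$ is closed in the auxiliary game. So some $v\in D$ is outside $F(L\cup D)$. This means that $v\in\Pre(Z\setminus D)\subseteq\Pre(Y)$, so $\{v\}$ is an $i$-block over $Y$. Repeating this step, we see that $Z$ is contained in an $i$-extension of $Z\setminus M_i$. Lemma~\ref{lem:blocks}(a) completes the proof of the claim.

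Next we build a board with $c=0$ and $b=1$ for which $M_1,\dots,M_m$ are admissible. Let $w=\lfloor20\log\log n\rfloor$. In each $M_i$ choose $\lfloor n_i/w\rfloor\ge n_i/(2w)$ disjoint groups of $w$ states. Let $N\ge n/(2w)$ be the total number of groups. For large $n$ we have $\log\log n\le s\le3\log\log n$. So each group has room for one cell, one gate and a spare state, and we take one spare state as $e$. Each cell lies in a mode, which gives \textbf{(T1)}. A mode contains at most $n/(16w)\le N/8$ gates, which gives \textbf{(T2)}.

Answer a query $X$ with the complement of the reply that the adversary of Proposition~\ref{prop:core} gives to $V\setminus X$. By the claim, its two completions yield two MT games that agree with all answers and have different winners at $e$. Hence more than $KQ=\Omega(N^2s)=\Omega(n^2/\log\log n)$ queries are needed. \qed

\section{Proof of Theorem \ref{thm:gr1}}\label{app:gr1}
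Reserve a set $S$ of \emph{selectors}, consisting of $\lceil\log m\rceil+1$ disjoint pairs of states. Let $C_1,\dots,C_m\subseteq S$ be distinct sets that contain exactly one state of each pair. Put $V'=V\setminus S$. For large $n$ we have $|V'|\ge n/2$ and $t\le|V'|^{d+1}$. Theorem~\ref{thm:one} therefore provides targets $T_1,\dots,T_t\subseteq V'$, a state $e\in V'$, and an adversary that answers $q=\Omega(tn^2/\log\log n)$ queries. Take the assumptions $a_j=V\setminus T_j$ and the guarantees $g_i=C_i$.

Given game structures $H_1,\dots,H_m$ on $V'$, define a structure on $V$ as follows. The only move at a selector is $\{e\}$. The moves at $v\in V'$ are the selector pairs and, for each $i$, the sets $A\cup C_i$ with $A$ a move at $v$ in $H_i$. We claim that player 0 wins the GR(1) game from $e$ if and only if she wins the one-mode game from $e$ on every $H_i$.

Suppose that she wins on every $H_i$. She keeps a counter $i$ and follows her strategy for $H_i$, adding $C_i$ to each move. If the play stays in $V'$ from some time on, it settles in a target and violates an assumption. Whenever it leaves $V'$, it visits $g_i$ and returns to $e$. She then advances $i$ cyclically and starts again. If this happens infinitely often, all guarantees hold.

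Suppose instead that $e$ is not winning on $H_i$. By Lemma~\ref{lem:blocks}(b), player 1 has a strategy from $e$ on $H_i$ under which the play is outside every target infinitely often. He follows it as long as player 0 uses moves of the form $A\cup C_i$. Every other move at a state of $V'$ contains a selector outside $C_i$. He chooses that selector and restarts his strategy at $e$. The play never visits $g_i$. It satisfies all assumptions, either because it visits $S$ infinitely often or because it eventually follows his strategy on $H_i$. This proves the claim.

Let $F_i$ be the predecessor operator of $H_i$. The set $\Pre(X)\cap S$ depends only on whether $e\in X$, and
\[\Pre(X)\cap V'=\begin{cases}
V'&\text{if $X$ contains a selector pair},\\
F_i(X\cap V')&\text{if }X\cap S=C_i,\\
\varnothing&\text{otherwise.}
\end{cases}\]
So each query concerns at most one $H_i$. Run a separate copy of the adversary for each $i$. Once copy $i$ has answered $q$ queries, fix $H_i$ to be its winning completion.

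If the algorithm stops after fewer than $mq$ queries, some $H_i$ is not yet fixed. Fix all the others to be their winning completions. The two completions of $H_i$ then give GR(1) games that agree with all answers and have different winners at $e$. \qed

\begin{thebibliography}{12}
\bibitem{Angluin}
Angluin, D.: Queries and concept learning. Machine Learning 2(4), 319--342 (1988)

\bibitem{ANP}
Arnold, A., Niwi\'nski, D., Parys, P.: A quasi-polynomial black-box algorithm for fixed point evaluation. In: Computer Science Logic (CSL), LIPIcs, article 9 (2021)

\bibitem{MT}
Balkan, A., Vardi, M., Tabuada, P.: Mode-target games: Reactive synthesis for control applications. arXiv:1504.07702 (2015)

\bibitem{GR1}
Bloem, R., Jobstmann, B., Piterman, N., Pnueli, A., Sa'ar, Y.: Synthesis of Reactive(1) designs. J. Comput. Syst. Sci. 78(3), 911--938 (2012)

\bibitem{Browne}
Browne, A., Clarke, E., Jha, S., Long, D., Marrero, W.: An improved algorithm for the evaluation of fixpoint expressions. Theoretical Computer Science 178(1--2), 237--255 (1997)

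\bibitem{CDHL16}
Chatterjee, K., Dvo\v{r}\'ak, W., Henzinger, M., Loitzenbauer, V.: Conditionally optimal algorithms for generalized B\"uchi games. arXiv:1607.05850 (2016)

\bibitem{CDHL18}
Chatterjee, K., Dvo\v{r}\'ak, W., Henzinger, M., Loitzenbauer, V.: Lower bounds for symbolic computation on graphs: Strongly connected components, liveness, safety, and diameter. arXiv:1711.09148 (2017)

\bibitem{ES}
Erd\H{o}s, P., Selfridge, J.L.: On a combinatorial game. J. Combin. Theory Ser. A 14(3), 298--301 (1973)

\bibitem{JC}
Jha, S., Chalasani, P.: Polynomially many queries suffice for black-box nested fixpoint evaluation. arXiv:2612.42286 (2026)

\bibitem{Kesten}
Kesten, Y., Piterman, N., Pnueli, A.: Bridging the gap between fair simulation and trace inclusion. Information and Computation 200(1), 35--61 (2005)

\bibitem{Parys}
Parys, P.: Some results on complexity of $\mu$-calculus evaluation in the black-box model. RAIRO Theoretical Informatics and Applications 47(1), 97--109 (2013)

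\bibitem{Tabuada}
Tabuada, P.: Verification and Control of Hybrid Systems: A Symbolic Approach. Springer (2009)
\end{thebibliography}

\end{document}
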